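# Agent Placement for Practical Synchronization of Heterogeneous Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ heterogeneous linear agents follow a leader over a fixed directed graph through a common static diffusive gain. We ask how small the steady-state error can be made merely by choosing which agent occupies which node. Suppose that the gain stabilizes every placement and satisfies a nonresonance condition. Suppose also that the leader has the average dynamics of the followers, with simple marginal modes and no unstable ones. We prove that, in continuous and discrete time, some placement has error $O\big(\bar\delta(1+\nu\sigma\log N)(1+\bar\delta h)\big)$ whenever this quantity is small. Here $\bar\delta$ is the heterogeneity level, $\nu$ is the peak-to-mean ratio of the mismatches, and $h$ is the largest hitting time of the leader. The graph parameter $\sigma$ is at most $2$ on all undirected or balanced graphs with unit weights. For harmonic oscillators, the factor $\nu\log N$ is sharp on trees of degree three. With two oscillator types, an error of order $\min\{1,\bar\delta^2h\}$ is unavoidable on every graph of bounded degree. The main tool is a determinant inequality for the Green function of an arbitrary rooted directed graph.

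## I. Introduction

Diffusively coupled linear agents can synchronize exactly only if they share an internal model [2]. Otherwise a residual error remains, which is usually reduced by strengthening the coupling [3], [4].

Ardelean, Casadei and Frasca [1] recently gave linear matrix inequalities (LMIs), of size independent of the network, for designing a common gain that keeps this error bounded. Their error bound still depends on the size of the network, and so does the true error. For two types of agents on an undirected path, it can be of order $\bar\delta N^2$ at a small heterogeneity level $\bar\delta$.

The certificate of [1] uses one gain, one Lyapunov matrix and one uncertainty ball for all agents. It therefore remains valid when the followers are permuted among the nodes, which leaves a design variable that needs no additional gain, communication or controller state. How much accuracy can this freedom guarantee, for a given graph and a given population?

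The closest work concerns phase oscillators. Brede [6] observed numerically that anticorrelated neighboring frequencies favor synchrony. Skardal, Taylor and Sun [7], [8] posed the problem of arranging prescribed frequencies on a graph in the linearized Kuramoto model, and treated it by eigenvector sorting and random exchanges. Das and Pal [9] use a greedy method for directed duplex networks. These arrangement methods come without performance guarantees. First-order error expansions for nearly identical agents appear in [5]. We are not aware of an earlier bound that quantifies the benefit of placement on general graphs.

The contributions of this paper are the following.

- We bound the $k\times k$ minors formed from normalized differences of columns of an inverse grounded Laplacian by $C_0^k$, with $C_0$ universal.
- We deduce that, on every rooted directed graph, every zero-mean population has a placement whose accumulated first-order mismatch is $O(\bar\delta\nu\sigma\log N)$. The parameter $\sigma$ is bounded on balanced graphs with unit weights, and on networks certified by [1] with a fixed margin and minimum degree.
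- Under Assumptions 1–3 below, we extend this bound to the exact steady-state error. For bounded degrees, bounded $\nu$ and $\sigma$, a leader at the population mean, and $h\ge\log N$, the result covers heterogeneity up to order $(h\log N)^{-1/2}$. A direct perturbation argument reaches only order $h^{-1}$.
- For harmonic oscillators, we show that the first-order factor $\nu\log N$ is optimal when $N\ge4\nu^2$, that the tolerance is optimal up to $\sqrt{\log N}$, and that $\sigma$ cannot be omitted.

Our approach treats placement as a discrepancy problem. On a path, its first-order version resembles second-order sigma-delta quantization [10]. On a general graph, we control determinants by counting spanning trees and then apply the rounding theorem of Jiang and Reis [11]. Higher-order terms are handled by a multiplicative corrector, an idea taken from homogenization [16].

Section II collects the tools that we use, and Section III states the problem. Section IV proves the upper bounds, Section V proves the lower bounds, and Section VI concludes.

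### Notation

- As in [1], $\delta x$ stands for $\dot x$ in continuous time (CT) and for $x[k+1]$ in discrete time (DT). *Stable* means Hurwitz in CT and Schur in DT.
- The Euclidean norm and its induced norm are written $\|\cdot\|$. The largest modulus of an entry of a vector or matrix is $\|\cdot\|_\infty$. The norm induced by the largest Euclidean norm over the nodes is $\|\cdot\|_{\rm op}$.
- Products and moduli of functions on the nodes are taken entrywise.
- The unit vectors of $\mathbb R^N$ are $\chi_1,\dots,\chi_N$, and $\chi_0:=0$. A constant $C_p$ depends only on $p$.

## II. Preliminaries on Grounded Laplacians and Discrepancy Theory

Let $\mathcal V=\{0,\dots,N\}$, and let $a_{ij}\ge0$ be the weight with which follower $i\ge1$ listens to node $j\ne i$. Put $d_i=\sum_j a_{ij}$. The *grounded Laplacian* $L\in\mathbb R^{N\times N}$, denoted $L_{22}$ in [1], has diagonal entries $d_i$ and off-diagonal entries $-a_{ij}$.

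If the graph has a spanning tree rooted at $0$, then $L$ is a nonsingular M-matrix with nonnegative row sums. Every such matrix arises in this way, and the class is closed under Schur complements [17]. We write
$$G=L^{-1}\ge0,\qquad g_a=G\chi_a,\qquad h=\|G\mathbf 1\|_\infty .$$
Thus $h$ is the largest mean time that the Markov chain with rates $a_{ij}$ needs to reach node $0$.

For $f,g:\mathcal V\to\mathbb C$ and $i\ge1$, define
$$(\mathcal Lf)_i=\sum_j a_{ij}(f_i-f_j),\qquad \Gamma(f,g)_i=\sum_j a_{ij}(f_i-f_j)(g_i-g_j).$$
Direct computation gives
$$G\mathcal Lf=f-f_0\mathbf 1,\qquad \mathcal L(fg)=f\mathcal Lg+g\mathcal Lf-\Gamma(f,g). \tag{1}$$
By the maximum principle, a real $f$ with $\mathcal Lf=0$ outside a set $X$ attains its extreme values on $X\cup\{0\}$. In particular, $0\le G_{ia}\le G_{aa}$.

We use the following published results.

- **(F1)** (Jiang–Reis [11, Thm. 1.1].) Suppose that every $k\times k$ minor of $M\in\mathbb R^{r\times q}$ has modulus at most $\Delta^k$, for all $k$. Then some $x\in\{\pm1\}^q$ satisfies $\|Mx\|_\infty\le C\Delta\sqrt{\log(2r)\log(2q)}$, with $C$ universal.
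- **(F2)** (Steinitz lemma [13].) In a normed space of dimension $p$, vectors of norm at most $1$ with zero sum can be ordered so that all partial sums have norm at most $p$.
- **(F3)** (Sekanina [14].) The vertices of a connected undirected graph can be listed so that consecutive ones are at distance at most $3$.
- **(F4)** (Ostrowski–Taussky [18].) If $M$ is real and $M+M^\top\succ0$, then $\det M\ge\det\frac12(M+M^\top)$.
- **(F5)** (See [19].) Consider a connected undirected graph on $N+1$ vertices with conductances $\kappa_e$. Its grounded Laplacian has determinant $\tau:=\sum_T\prod_{e\in T}\kappa_e$, where $T$ ranges over spanning trees. Its effective resistances satisfy $\sum_e\kappa_eR_e=N$. The effective conductance between two vertices is at most the weight of any cut separating them.

## III. Problem Formulation

### A. Network Model

The leader obeys $\delta x_0=A_0x_0$, with $x_0\in\mathbb R^n$. A population of $N\ge2$ followers has matrices $A_1,\dots,A_N$ and a common input matrix $B\in\mathbb R^{n\times m}$. A *placement* is a permutation $\pi$ that assigns agent $\pi(i)$ to node $i$. With the protocol of [1],
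$$\delta x_i=A_{\pi(i)}x_i+BK\sum_j a_{ij}(x_i-x_j).$$
We set $H_j=A_j-A_0$ and $\bar H=\frac1N\sum_jH_j$, and fix $\bar\delta\ge\max_j\|H_j\|$.

**Assumption 1 (Connectivity).** The graph has a spanning tree rooted at the leader, and $d_i\le\bar d$ for all $i$.

**Assumption 2 (Leader).** The eigenvalues of $A_0$ are stable, except for a nonempty set $\Sigma$ of simple eigenvalues on the stability boundary.

### B. Error Dynamics

Let $e_i=x_i-x_0$ and $\mathcal H=\operatorname{diag}(H_{\pi(1)},\dots,H_{\pi(N)})$. Then
$$\delta e=(I\otimes A_0+\mathcal H+L\otimes BK)e+\mathcal H(\mathbf 1\otimes x_0). \tag{2}$$

**Assumption 3 (Gain).**

(a) The state matrix of (2) is stable for every placement.

(b) (Nonresonance.) For each $s\in\Sigma$, the polynomial $\lambda\mapsto\det(sI-A_0-\lambda BK)$ has a simple zero at $0$ and no other zero in the disc $|\lambda-\bar d|\le\bar d$.

Part (a) is what [1, Thm. 1] provides. For $m=1$, the polynomial in (b) is affine, so (b) only requires that it be nonzero. Part (b) also holds, for example, in CT when $A_0$ is skew-symmetric with simple eigenvalues and $BK=-kI$, $k>0$.

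### C. Placement Objective

**Definition 1 (Accuracy).** The steady-state error of a placement is
$$E(\pi)=\sup_{\|x_0(0)\|\le1}\ \limsup_{t\to\infty}\ \max_i\|e_i(t)\| .$$

**Definition 2 (Crest factor).** The crest factor of vectors $w_1,\dots,w_N$ with mean $\bar w$ is the least $\nu\ge1$ such that, for every real linear functional $\xi$,
$$\max_j|\xi(w_j-\bar w)|\le\frac\nu N\sum_j|\xi(w_j-\bar w)| .$$

Affine maps do not increase $\nu$. If each agent type makes up at least a fraction $\phi$ of the population, then $\nu\le1/\phi$. Equally spaced scalars have $\nu\le2$.

**Definition 3 (Swap sensitivity).** Join two followers $a,b$ when $\|g_a-g_b\|_\infty\le\sigma$. The swap sensitivity is the least $\sigma$ for which the resulting undirected graph is connected.

Exchanging the entries $w_a$ and $w_b$ of a vector $w$ changes $Gw$ by $(w_b-w_a)(g_a-g_b)$, which explains the name.

**Problem 1.** Given the graph, the gain and the population, bound $\min_\pi E(\pi)$.

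## IV. Main Results

The argument has three steps. We first prove a determinant inequality for $G$ (Lemmas 1 and 2). We then use it to construct a placement with small first-order error (Lemma 3 and Proposition 1) and estimate $\sigma$ (Proposition 2). Finally, we control the exact error (Lemma 4 and Theorem 1).

### A. Determinant Bounds

Consider a connected undirected graph on $N+1\ge2$ vertices with weights $\kappa_e$. For any pair $e=\{a,b\}$ of vertices, let $\mu_e$ be the least weight of a cut separating $a$ from $b$. Let $\Pi$ be the maximum of $\prod_{e\in T}\mu_e$ over all trees $T$ spanning the vertex set, whether or not their edges belong to the graph.

The following lemma combines an estimate familiar from cut sparsification [20] with a weighted form of the known lower bounds on spanning trees in terms of edge connectivity [15].

**Lemma 1 (Trees and cuts).** *One has $\frac{N+1}2\le\sum_e\kappa_e/\mu_e\le N$ and $\tau\ge2^{-N}\Pi$.*

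*Proof.* The upper bound follows from (F5), since $R_e\ge1/\mu_e$. For the lower bound, $\mu_e$ is at most the weighted degree of either endpoint of $e$. Hence $\sum_{e\ni v}\kappa_e/\mu_e\ge1$ at every vertex $v$.

We prove the last claim by induction, starting from $\tau=\Pi=1$ for a single vertex. Let $\tau_{/e}$ and $\Pi_{/e}$ refer to the graph with the edge $e$ contracted. In a tree attaining $\Pi$, the path between the endpoints of $e$ contains a pair $e'$ that crosses a minimum cut for $e$. Thus $\mu_{e'}\le\mu_e$.

Deleting $e'$ leaves a spanning tree of the contracted vertex set, and contraction does not decrease minimum cuts. Therefore $\Pi_{/e}\ge\Pi/\mu_e$, and
$$N\tau=\sum_e\kappa_e\tau_{/e}\ge2^{1-N}\Pi\sum_e\frac{\kappa_e}{\mu_e}\ge2^{-N}(N+1)\Pi .\qquad\blacksquare$$

For general vectors with entries in $[-1,1]$, Hadamard's inequality bounds a $k\times k$ minor by $k^{k/2}$. The next lemma gives an exponential bound for potentials with at most two sources.

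**Lemma 2 (Determinant inequality).** *Let the graph have a spanning tree rooted at $0$. Let $u_l=Gf_l$, $l=1,\dots,k$, where each $f_l\in\mathbb R^N$ is supported on a pair of followers. Then, for all followers $i_1,\dots,i_k$,*
$$\big|\det[u_l(i_j)]_{j,l}\big|\le C_0^k\prod_l\|u_l\|_\infty,\qquad C_0=2\cdot11^3 .$$

*Proof.* We may assume that the $i_j$ are distinct. Restrict $G$ to the set consisting of the $i_j$ and the $k$ pairs. This principal submatrix is the inverse of a Schur complement of $L$, which is again a grounded Laplacian. The determinant is unchanged and the norms do not increase. We may therefore assume $N\le3k$ and, by scaling, $\|u_l\|_\infty\le1$.

*Balancing.* Let $c=G^\top\mathbf 1>0$ and $\hat L=\operatorname{diag}(c)L$, so that every column of $\hat L$ sums to $1$. Put $\hat a_{ij}=c_ia_{ij}$ for $i\ge1$, and $\hat a_{0j}=1$ for $j\ge1$. Then $\sum_j\hat a_{ij}=\sum_j\hat a_{ji}$ at every node of $\mathcal V$.

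The undirected graph with weights $\kappa_{ij}=\hat a_{ij}+\hat a_{ji}$ is connected and has grounded Laplacian $\hat L+\hat L^\top$. By (F4), (F5) and Lemma 1,
$$\det\hat L\ge2^{-N}\tau\ge4^{-N}\Pi . \tag{3}$$

*Decomposition of the sources.* Fix $u=u_l$, set $u(0)=0$, and let $F_i=\sum_j\hat a_{ij}(u(i)-u(j))$ for $i\in\mathcal V$. For $X\subseteq\mathcal V$, balance gives
$$\sum_{i\in X}F_i=\sum_{i\notin X,\,j\in X}\hat a_{ij}u(j)-\sum_{i\in X,\,j\notin X}\hat a_{ij}u(j).$$
Hence $F$ has zero sum, and $|\sum_{i\in X}F_i|$ is at most the $\kappa$-weight of the cut defined by $X$. Moreover, $F$ is supported on three terminals, namely $0$ and the pair supporting $f_l$.

The lightest cut that splits the terminals separates one of them, $t_1$, from the other two. It is a minimum cut between $t_1$ and each of those two. A minimum cut between those two separates one of them, $t_2$, from both remaining terminals. Calling the last terminal $t_3$, we obtain
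$$\hat Lu=F_{t_1}(\chi_{t_1}-\chi_{t_3})+F_{t_2}(\chi_{t_2}-\chi_{t_3}),\qquad |F_{t_1}|\le\mu_{t_1t_3},\quad|F_{t_2}|\le\mu_{t_2t_3}.$$
By multilinearity, at the cost of a factor $2^k$, it suffices to bound the determinant for vectors of the form $\hat L^{-1}\mu_{a_lb_l}(\chi_{a_l}-\chi_{b_l})$, with $a_l,b_l\in\mathcal V$.

*Counting trees.* For such vectors the determinant equals $\det M/\det\hat L$, where $M$ is $\hat L$ with column $i_l$ replaced by $\mu_{a_lb_l}(\chi_{a_l}-\chi_{b_l})$ for each $l$. By balance, column $j$ of $\hat L$ is $\sum_{i\in\mathcal V}\hat a_{ij}(\chi_j-\chi_i)$. Expand the $N-k$ unreplaced columns in this way.

Each term selects $N-k$ arcs. Its incidence determinant is $\pm1$ if these arcs and the pairs $\{a_l,b_l\}$ form a spanning tree of $\mathcal V$, and it is $0$ otherwise. Different terms select different sets of arcs. The terms with a given underlying edge set $J$ therefore have total arc weight at most $\prod_{e\in J}\kappa_e$. Summing over the sets $J$ that complete a spanning tree,
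$$|\det M|\le\sum_J\prod_{e\in J}\kappa_e\prod_l\mu_{a_lb_l}\le\Pi\sum_J\prod_{e\in J}\frac{\kappa_e}{\mu_e}\le\Pi\exp\Big(\sum_e\frac{\kappa_e}{\mu_e}\Big)\le\Pi\exp(N).$$
Together with (3), this gives $|\det M|/\det\hat L\le11^N\le11^{3k}$. $\blacksquare$

### B. Construction of the Placement

Define the symmetric convex set
$$\mathcal K=\operatorname{conv}\Big\{\frac{g_a-g_b}{\|g_a-g_b\|_\infty}:\ 1\le a,b\le N,\ a\ne b\Big\}.$$
Let $\mathcal K^p$ be the set of $N\times p$ matrices whose columns lie in $\mathcal K$. The next proof uses the halving argument of [12].

**Lemma 3 (Selection).** *Let $U_1,\dots,U_r$, $r\le N$, be zero-mean random elements of $\mathcal K^p$, each taking at most $N$ values. One can select a value of each so that $\|\sum_lU_l\|_\infty\le C_p\log N$.*

*Proof.* By Lemma 2 and multilinearity, the $k\times k$ minors of a matrix with columns in $\mathcal K$ have modulus at most $C_0^k$. Now view elements of $\mathcal K^p$ as columns of length $pN$. Laplace expansion along the $p$ groups of rows has at most $p^k$ terms, so the corresponding minors are at most $(pC_0)^k$. By (F1), any list of at most $N^3$ elements of $\mathcal K^p$ has a signed sum of norm at most $C_p\log N$.

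Let $q\in[N^2,2N^2)$ be a power of two. Replace the law of each $U_l$ by the uniform law on a list of $q$ of its values, with repetitions, changing each probability by at most $1/q$. The sum of the list means then has norm at most $rN/q\le1$.

When the lists have length $2j$, group the entries of each into pairs $(U,U')$ and keep one entry per pair. The sum of the means changes by $\frac1j\sum\pm\frac{U-U'}2$, with signs that we are free to choose. This change can be made at most $C_p(\log N)/j$ in norm. Summing over $j=q/2,q/4,\dots,1$ proves the claim. $\blacksquare$

**Proposition 1 (First-order placement).** *Let the graph have a spanning tree rooted at $0$ and swap sensitivity $\sigma$. Let $w_1,\dots,w_N\in[-1,1]^p$ have zero sum and crest factor at most $\nu$. Then some permutation $\pi$ satisfies*
$$\Big\|\sum_ag_aw_{\pi(a)}^\top\Big\|_\infty\le C_p\,\nu\sigma\log N .$$

*Proof.* By (F3), we may number the nodes so that $\|g_a-g_{a+1}\|_\infty\le3\sigma$. Put $S_a=\sum_{b\le a}w_{\pi(b)}$, so that $S_0=S_N=0$. Summation by parts gives $\sum_ag_aw_{\pi(a)}^\top=\Phi(S)$, where, for any sequence $S$,
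$$\Phi(S):=\sum_{a=1}^{N-1}(g_a-g_{a+1})S_a^\top\ \in\ 3\sigma\Big(\sum_a\|S_a\|_\infty\Big)\mathcal K^p . \tag{4}$$
We will write $S$ as a sum of short zero-mean pieces that can be selected separately.

*Step 1: Representative windows.* Consider the space of functions $\varphi(j)=\xi^\top w_j+\xi_0$, with norm $|\varphi|_1=\frac1N\sum_j|\varphi(j)|$. Its dimension is at most $p+1$, so its unit sphere has a $\frac14$-net $\mathcal N$ with at most $9^{p+1}$ elements. A seminorm bounded by $M$ on $\mathcal N$ is bounded by $4M/3$ on the sphere.

On the sphere, the mean $\xi_0$ of $\varphi$ has modulus at most $1$. Thus $|\varphi-\xi_0|_1\le2$, and $|\varphi(j)-\xi_0|\le2\nu$ for all $j$. The vectors
$$\big(\varphi(j)-\xi_0,\ |\varphi(j)|-1\big)_{\varphi\in\mathcal N},\qquad j=1,\dots,N,$$
have zero sum and entries bounded by $2\nu$. By (F2), we may list the agents so that all partial sums of these vectors have entries bounded by $\beta:=4\cdot9^{p+1}\nu$.

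Let $\ell$ be the least even integer with $\ell\ge16\beta$. Cut the list into $r=\lfloor N/\ell\rfloor$ windows $W_1,\dots,W_r$ of length $\ell$, followed by a remainder. The seminorm $\frac1\ell\sum_{j\in W_k}|\varphi(j)|$ lies in $[\frac78,\frac98]$ on $\mathcal N$. On the sphere it is therefore at most $\frac32$, and at least $\frac78-\frac38=\frac12$. Consequently, for every $\varphi$, $k$ and $a$,
$$\sum_{j\in W_k}|\varphi(j)|\ge\frac\ell2|\varphi|_1,\qquad\Big|\sum_{j\le a}\xi^\top w_j\Big|\le\frac{4\beta}3|\varphi|_1 . \tag{5}$$

*Step 2: An unbiased split of each window.* Let $P$ and $P'$ be the partial sums of the $w_j$ just before $W_k$ and at its end. The convex set
$$\Big\{\sum_{j\in W_k}\vartheta_j(w_j,1):|\vartheta_j|\le\tfrac12\Big\}$$
has support function $\frac12\sum_{j\in W_k}|\varphi(j)|$ at $(\xi,\xi_0)$. By (5) and $\ell/4\ge4\beta/3$, it contains $(-\frac12(P+P'),0)$. With $t_j=\frac12+\vartheta_j$, the system
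$$t\in[0,1]^{W_k},\qquad\sum_jt_j=\frac\ell2,\qquad P+\sum_jt_jw_j=0$$
is therefore feasible.

Take a vertex $t$ of its solution set. It has at most $p+1$ fractional coordinates. Since $\ell/2$ is an integer, $t$ is a convex combination of at most $\ell$ indicator vectors of subsets of size $\ell/2$, all agreeing with $t$ on its integer coordinates. This defines a random half $X_k\subset W_k$ for which
$$Y_k:=P+\sum_{j\in X_k}w_j\quad\text{satisfies}\quad\mathbb EY_k=0,\qquad\|Y_k\|_\infty\le p+1 .$$

*Step 3: Selection of the halves.* Put $a_0=0$, $a_{r+1}=N$, and $a_k=(k-\frac12)\ell$ for $1\le k\le r$. For $1\le k\le r$, assign the agents in $W_1\cup\dots\cup W_{k-1}\cup X_k$ to the nodes $1,\dots,a_k$. These sets are nested for every choice of the halves. They determine the set of agents in each block $(a_k,a_{k+1}]$, and each block has at most $2\ell$ nodes.

Since $S_{a_k}=Y_k$, the piecewise linear interpolant of $S$ at the points $a_k$ is $S^{\rm lin}=\sum_{k=1}^r\psi_kY_k$. Here $\psi_k$ is the tent function with peak $1$ at $a_k$, and its values sum to at most $2\ell$. By (4), the matrices $\Phi(\psi_kY_k)$ are zero-mean elements of $6\sigma\ell(p+1)\mathcal K^p$. Lemma 3 gives halves with $\|\Phi(S^{\rm lin})\|_\infty\le C_p\sigma\ell\log N$. If $r=0$, this step is void and $S^{\rm lin}=0$.

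*Step 4: Order within the blocks.* On each block, $S-S^{\rm lin}$ is the sequence of partial sums of the block's vectors after subtraction of their mean. By (F2), some order keeps these sums within $2p$, and each of its cyclic shifts keeps them within $4p$. Under a uniformly random cyclic shift, every such sum has mean zero.

Each block thus contributes to $\Phi(S-S^{\rm lin})$ a zero-mean element of $24p\sigma\ell\,\mathcal K^p$. Lemma 3 gives shifts with $\|\Phi(S-S^{\rm lin})\|_\infty\le C_p\sigma\ell\log N$. Since $\ell\le C_p\nu$, the result follows. $\blacksquare$

**Proposition 2 (Graphs with bounded swap sensitivity).** *Let Assumption 1 hold.*

*(i) If all nonzero weights are at least $1$ and $\mathbf 1^\top L\ge0$, then $\sigma\le2$. The second condition holds whenever the graph among the followers is undirected or balanced.*

*(ii) Let Assumption 2 and the hypotheses of [1, Thm. 1] hold, with lower degree bound $d_{\min}$ and margin $\theta$. Then $\sigma\le1/(\theta d_{\min})$.*

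*Proof.* (i) Since the row and column sums of $L$ are nonnegative,
$$u^\top Lu\ge\tfrac12\sum_{i\ge1}\sum_{j\ge0}a_{ij}(u_i-u_j)^2,\qquad u_0=0 .$$
Let $a,b$ be adjacent followers and $u=g_a-g_b$. The matrix $L^\top$ is also a grounded Laplacian, so $G_{ab}\le G_{aa}$ and $G_{ba}\le G_{bb}$. Hence $u_a\ge0\ge u_b$, and the maximum principle gives $\|u\|_\infty\le u_a-u_b$. Also, $u_a-u_b=u^\top Lu\ge\frac12(u_a-u_b)^2$, so $\|u\|_\infty\le2$.

If $a$ listens to the leader, the same argument gives $0\le g_a\le2$. Any two such followers are therefore joined at threshold $2$. Every follower is connected to one of them, which proves (i).

(ii) The LMIs of [1] give a matrix $P\succ0$ such that $V=e^\top Pe$ satisfies
$$\delta V\le-\alpha V+\gamma v^\top Pv\quad\text{along}\quad\delta e=(A_0+d_{\min}BK)e-BKv ; \tag{6}$$
see the proof of [1, Lemma 2]. Take $v=d_{\min}e$. Since $A_0$ is not stable, we get $\gamma d_{\min}^2\ge\alpha$.

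Write $L=D-\mathcal A$ with $D=\operatorname{diag}(d_i)$. The margin in [1] satisfies $\frac\gamma\alpha\rho(D\mathcal A)\le1-\theta$, where $\rho$ is the spectral radius. As $D^{-1}\mathcal A\le\frac\gamma\alpha D\mathcal A$ entrywise, we have $\rho(D^{-1}\mathcal A)\le1-\theta$. A diagonal entry of a nonnegative matrix is at most its spectral radius, so
$$G_{aa}=\frac1{d_a}\sum_{k\ge0}\big((D^{-1}\mathcal A)^k\big)_{aa}\le\frac1{\theta d_{\min}} .$$
All entries of $G$ thus lie in $[0,1/(\theta d_{\min})]$. $\blacksquare$

### C. Synchronization Result

Bounding the higher-order terms by a Neumann series would require $\bar\delta h$ to be small. The following lemma uses the cancellation in $Gw$ to weaken this requirement.

**Lemma 4 (Corrector).** *Let $w\in\mathbb C^N$, $Q\in\mathbb C^{N\times N}$, $u=Gw$, and*
$$\eta=h\big(\|w\|_\infty\|u\|_\infty+\|Q\|_{\rm op}\big).$$
*If $\|u\|_\infty\le\frac12$ and $\eta\le\frac1{100}$, then every solution of $y=\mathbf 1+G(wy+Qy)$ satisfies $\|y-\mathbf 1\|_\infty\le\|u\|_\infty+9\eta$.*

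*Proof.* For any $f$ with $f_0=0$, (1) gives
$$G\Gamma(f,\bar f)=2\operatorname{Re}G(\bar f\mathcal Lf)-|f|^2\le2\|f\|_\infty\,G|\mathcal Lf| . \tag{7}$$
Set $u_0=0$ and $y_0=1$, and write $y=(1+u)(1+\psi)$, so that $\psi_0=0$. Let $t=\|G|\mathcal L\psi|\|_\infty$. Then $\|\psi\|_\infty\le t$, and (7) yields $G\Gamma(u,\bar u)\le2\eta$ and $G\Gamma(\psi,\bar\psi)\le2t^2$. By the Cauchy–Schwarz inequality, $G|\Gamma(u,\psi)|\le2\sqrt\eta\,t$.

Since $\mathcal Lu=w$ and $\mathcal Ly=wy+Qy$, the product rule in (1) gives
$$(1+u)\mathcal L\psi=\Gamma(u,\psi)+wu(1+\psi)+Qy .$$
Taking moduli and applying $G$, we obtain
$$\tfrac12t\le2\sqrt\eta\,t+\tfrac32\eta(1+t).$$
Hence $t\le6\eta$, and $\|y-\mathbf 1\|_\infty\le\|u\|_\infty+\frac32t\le\|u\|_\infty+9\eta$. $\blacksquare$

**Theorem 1 (Practical synchronization by placement).** *Let Assumptions 1–3 hold, in CT or DT. Let $\nu$ be the crest factor of $A_1,\dots,A_N$, and put*
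$$\varepsilon=\bar\delta\,(1+\nu\sigma\log N)(1+\bar\delta h)+h\|\bar H\| .$$
*There are constants $c,C>0$, depending only on $(A_0,B,K,\bar d)$, such that $\varepsilon\le c$ implies*
$$\min_\pi E(\pi)\le C\varepsilon .$$
*For $m=1$, the constants do not depend on $\bar d$.*

*Proof.* Below, $C$ may change from line to line. Fix $s\in\Sigma$ with unit eigenvector $v$. By Assumption 3(a), the steady-state response of (2) to this mode is the unique solution $\hat e$ of
$$\big(I\otimes(sI-A_0)-L\otimes BK\big)\hat e=\mathcal H\hat x,\qquad\hat x:=\mathbf 1\otimes v+\hat e . \tag{8}$$
The stable modes of the leader do not affect $E(\pi)$. It therefore suffices to find one placement with $\max_i\|\hat e_i\|\le C\varepsilon$ for all $s\in\Sigma$.

*Reduction to a scalar equation.* By Assumption 3(b), the matrix $(sI-A_0-\lambda BK)^{-1}$ has a simple pole at $0$ and no other pole in the closed disc $|\lambda-\bar d|\le\bar d$. Its residue has range in $\ker(sI-A_0)$, so it equals $vz^\top$ for some $z\in\mathbb C^n$. Thus
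$$(sI-A_0-\lambda BK)^{-1}=\frac{vz^\top}\lambda+\sum_{k\ge0}(\bar d-\lambda)^kR_k,\qquad\sum_k\bar d^{\,k}\|R_k\|<\infty .$$
For $m=1$, the adjugate is affine in $\lambda$, so the series reduces to a constant independent of $\bar d$.

The matrix $\bar dI-L$ is nonnegative, with row sums at most $\bar d$. We may therefore substitute $L$ for $\lambda$. The inverse of the matrix on the left of (8) is
$$G\otimes vz^\top+\mathcal R,\qquad\mathcal R=\sum_k(\bar dI-L)^k\otimes R_k,\qquad\|\mathcal R\|_{\rm op}\le C .$$
With $y:=\mathbf 1+G(I\otimes z^\top)\mathcal H\hat x$, equation (8) becomes
$$\hat x=y\otimes v+\mathcal R\mathcal H\hat x . \tag{9}$$
Since $\bar\delta\le\varepsilon\le c$, we have $\|\mathcal R\mathcal H\|_{\rm op}\le\frac12$ for small $c$. Eliminating $\hat x$ gives $y=\mathbf 1+G(wy+Qy)$, where
$$w_i=z^\top(H_{\pi(i)}-\bar H)v,$$
$$Q=(z^\top\bar Hv)I+(I\otimes z^\top)\mathcal H\mathcal R\mathcal H(I-\mathcal R\mathcal H)^{-1}(I\otimes v).$$
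For every placement, $\|w\|_\infty\le C\bar\delta$ and $\|Q\|_{\rm op}\le C(\|\bar H\|+\bar\delta^2)$.

*Choice of the placement.* For each agent $j$, collect the real and imaginary parts of $z^\top(H_j-\bar H)v$ over all $s\in\Sigma$. This gives vectors in dimension $p\le2n$ with zero sum, entries bounded by $C\bar\delta$, and crest factor at most $\nu$. Proposition 1 provides one placement with
$$\|Gw\|_\infty\le C\bar\delta\nu\sigma\log N\quad\text{for all }s\in\Sigma .$$

For this placement, both $\|u\|_\infty$ and $\eta$ in Lemma 4 are at most $C\varepsilon$. For small $c$, the lemma gives $\|y-\mathbf 1\|_\infty\le C\varepsilon$. Finally, (9) gives $\max_i\|\hat x_i\|\le2\|y\|_\infty$ and $\hat e=(y-\mathbf 1)\otimes v+\mathcal R\mathcal H\hat x$. Hence $\max_i\|\hat e_i\|\le C\varepsilon$. $\blacksquare$

**Remark 1 (Choice of the leader).** The term $h\|\bar H\|$ accounts for the mismatch shared by all followers, which does not depend on the placement. It vanishes when the virtual leader has the average dynamics. It is absorbed by the other term whenever $\bar H=O(\bar\delta^2)$, as happens for nearby DT planar rotations with a leader at the mean angle.

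For single-input agents, the design of [1] supplies all the conditions on the gain.

**Corollary 1.1.** *Let $m=1$ and $\bar H=0$. Let Assumptions 1 and 2 and the hypotheses of [1, Thm. 1] hold. Then some placement satisfies*
$$E(\pi)\le C\bar\delta\Big(1+\frac{\nu\log N}{\theta d_{\min}}\Big)(1+\bar\delta h),$$
*provided that the right-hand side is at most $c$. The constants $c,C>0$ depend only on $(A_0,B,K)$.*

*Proof.* The hypotheses of [1, Thm. 1] do not depend on the placement, so Assumption 3(a) holds. By (6), $A_0+d_{\min}BK$ is stable. The polynomials in Assumption 3(b) are therefore nonzero. Apply Theorem 1 and Proposition 2(ii). $\blacksquare$

## V. Example: Harmonic Oscillators

We test the sharpness of Theorem 1 on the CT oscillator model of [1].

### A. Network Description

With time normalized so that $\omega_0=1$, let
$$A_j=\begin{bmatrix}0&\omega_j\\-\omega_j&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=-B^\top .$$
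The followers have $\omega_j=1+\bar\delta w_j$, where $0<\bar\delta<1$, $|w_j|\le1$ and $\sum_jw_j=0$. Thus $\bar H=0$. We fix an arbitrary placement and index $w$ by the nodes.

Assumptions 2 and 3 hold on every graph satisfying Assumption 1. Indeed, some positive diagonal matrix $\Lambda$ satisfies $\Lambda L+L^\top\Lambda\succ0$ [17]. LaSalle's principle, applied to $\sum_i\Lambda_{ii}\|e_i\|^2$, then gives stability. The polynomial in Assumption 3(b) is $\pm\mathrm i\lambda$.

Let $y_i$ be the steady-state phasor of the second coordinate of $x_i$, with $y_0=1$. Then $E(\pi)\ge\|y-\mathbf 1\|_\infty$, and eliminating the first coordinate gives
$$\mathcal Ly=\mathrm iWy,\qquad W_i=\omega_i^2-1=2\bar\delta w_i+\bar\delta^2w_i^2 . \tag{10}$$
Since $y-\mathbf 1=\mathrm iGW+\mathrm iG\big(W(y-\mathbf 1)\big)$, we have
$$(1+3\bar\delta h)E(\pi)\ge2\bar\delta\|Gw\|_\infty-\bar\delta^2h .$$
In particular,
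$$E(\pi)\ge\tfrac12\bar\delta\|Gw\|_\infty\quad\text{if }\ \bar\delta h\le\tfrac13\ \text{ and }\ \|Gw\|_\infty\ge\tfrac12 . \tag{11}$$

### B. Sharpness of the Logarithm

**Proposition 3.** *For all integers $\nu,r\ge1$, there is a tree with $N=2\nu(2^r-1)$ followers, unit weights, degrees at most $3$ and $\sigma\le2$, together with a population of crest factor $\nu$, such that every placement satisfies*
$$E(\pi)\ge\frac{\bar\delta\nu}8\log_2\frac N{2\nu}\qquad\text{whenever }\bar\delta h\le\tfrac13 .$$

*Proof.* Take two complete binary trees with $r$ levels. Replace every vertex by a *segment*, that is, a path of $\nu$ followers, and join the top of each segment to the bottom of its parent segment. These edges are undirected. The two topmost followers listen to the leader. By Proposition 2(i), $\sigma\le2$.

Give $N/(2\nu)$ agents the value $w=1-\frac1{2\nu}$, and the others the value $-\frac1{2\nu}$. This population has zero sum and crest factor $\nu$.

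Let $u=Gw$, and let $f_i$ be the sum of $w$ over $i$ and its descendants. Summing $\mathcal Lu=w$ over this subtree gives $u_i-u_{\mathrm{parent}(i)}=f_i$. At the top of a segment, the size of the subtree is an odd multiple of $\nu$, so $f_i\in\frac12+\mathbb Z$. The two topmost values of $f$ sum to zero, so one of them is at most $-\frac12$.

Suppose that $f\le-\frac12$ at the top of a segment. Since $w\ge-\frac1{2\nu}$, we have $f\le-\frac12+\frac j{2\nu}$ after $j$ steps down the segment. Thus $u$ decreases by at least $(\nu+1)/4$ across the segment, including its entering edge. The values of $f$ at the tops of the two child segments have nonpositive sum, so one of them is again at most $-\frac12$.

Descending through all levels gives $\|Gw\|_\infty\ge r(\nu+1)/4$. The claim follows from (11). $\blacksquare$

For $N\ge4\nu^2$ and small $\bar\delta$, Theorem 1 and Proposition 3 give $\min_\pi E(\pi)=\Theta(\bar\delta\nu\log N)$ on these networks.

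### C. Heterogeneity Tolerance and Limitations of Placement

**Proposition 4.** *Let $w_j=\pm1$ for all $j$. On every graph satisfying Assumption 1, every placement has*
$$E(\pi)\ge\min\Big\{\frac12,\ \frac{\bar\delta^2h}{8\bar d}\Big\}.$$

*Proof.* Since $W$ is real, (1) and (10) give $\mathcal L|y|^2=-\Gamma(y,\bar y)$. Hence $1-|y|^2=G\Gamma(y,\bar y)$. Suppose that $E(\pi)\le\frac12$, so that $|y_i|\ge\frac12$. By the Cauchy–Schwarz inequality and $|W_i|\ge\bar\delta$,
$$\Gamma(y,\bar y)_i\ge\frac{|(\mathcal Ly)_i|^2}{d_i}\ge\frac{\bar\delta^2}{4\bar d} .$$
At a node where $G\mathbf 1$ equals $h$, we obtain $2E(\pi)\ge1-|y_i|^2\ge\bar\delta^2h/(4\bar d)$. $\blacksquare$

Fix a target error below $\frac12$, and consider this two-type population on graphs with bounded $\bar d$ and $\sigma$ and with $h\ge\log N$. By Theorem 1, some placement meets the target when $\bar\delta\le c(h\log N)^{-1/2}$. By Proposition 4, none does when $\bar\delta\ge Ch^{-1/2}$.

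For instance, consider the undirected path with unit weights and the leader at one end. Here $G_{ij}=\min\{i,j\}$ and $h=N(N+1)/2$. Placing the two types on the two halves gives $\|Gw\|_\infty\ge N^2/4$. By (11), the error is then at least $1/18$ already at $\bar\delta=1/(3h)$. A suitable placement thus raises the tolerated heterogeneity from order $N^{-2}$ to order at least $N^{-1}(\log N)^{-1/2}$.

**Remark 2 (The parameter $\sigma$ cannot be omitted).** Let each follower $j<N$ listen to nodes $j-1$ and $N$, and let follower $N$ listen to node $N-1$, all with unit weights. Multiplication by $L$ shows that the last row of $G$ is $(1,2,\dots,2^{N-1})$. If half of the $w_j$ equal $1$ and half equal $-1$, every placement has $|(Gw)_N|\ge2^{N/2}-1$. By (11), the ratio $E(\pi)/\bar\delta$ is exponentially large for small $\bar\delta$, although $\bar d=2$ and $\nu=1$.

## VI. Conclusions

A common-gain design leaves the assignment of agents to nodes free, and this freedom changes how the synchronization error scales. Under Assumptions 1–3, with a leader at the population mean and with bounded degrees, crest factor and swap sensitivity, a suitable placement has first-order error $O(\bar\delta\log N)$. This order cannot be improved in general. For two types of oscillators on such graphs with $h\ge\log N$, the best placement tolerates heterogeneity of order $h^{-1/2}$, up to a factor $\sqrt{\log N}$.

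We have not closed this last gap. Our constants are also large and grow exponentially with the number of marginal modes of the leader, so the results describe scaling and are not numerical design rules. It would be useful to know whether local exchange rules, such as those of [7], [8], attain similar bounds.
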